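\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\dom}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Privately learning thresholds costs $\log^*n\cdot\log(1/\delta)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the sample complexity of learning thresholds over $n$ points with $(\eps,\delta)$-differential privacy is $\Theta\bigl(\frac1\eps\log^*n\cdot\log\frac\eps\delta\bigr)$, whenever $\eps/\delta$ lies between $(\log^*n)^2$ and a tower of height $\frac12\log^*n$. We also determine it for all smaller $\delta$, with the optimal dependence on accuracy and confidence. The upper bound is attained by a proper learner. The lower bound holds for improper learners and extends to every class, in terms of its Littlestone dimension~$d$. In particular, the $\Omega(\log^*d)$ bound of Alon, Livni, Malliaris and Moran improves, under the same assumptions, to $\Omega(\log^*d\cdot\log\log^*d)$, and this is best possible.
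\end{abstract}

\section{Introduction}

A differentially private learner \citep{DMNS,KLNRS} must find an accurate hypothesis while revealing little about any one of its training examples. The price is paid in additional examples, and it has been hard to compute even for the simplest classes. This paper is about the following question:
\begin{center}
How many examples does it take to learn a threshold privately?
\end{center}
A \emph{threshold} over an ordered domain of size $n$ labels the points below some unknown cutoff by $-1$ and the others by $+1$. Without privacy, the sample complexity does not depend on $n$. With pure privacy ($\delta=0$) it is $\Theta(\log n)$ \citep{KLNRS,FX}.

For approximate privacy, \citet{BNS16} and \citet{BNSV} gave learners whose sample complexity is exponential in $\log^*n$. \citet{KLMNS} reduced this to $\tilde O((\log^*n)^{1.5})$, and \citet{CLNSS} to $\tilde O(\log^*n)$. With the privacy parameters displayed, the last bound is about
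\[\tfrac1\eps\log^*n\cdot\log^2(1/\delta).\]
In the other direction, \citet{BNSV} proved that proper learners need $\Omega(\log^*n)$ examples. The main theorem of \citet{ALMM} is the same bound for all learners, proper or not, when $\eps=0.1$ and $\delta=O(1/(m^2\log m))$, where $m$ is the sample size. Recently \citet{DS} relaxed the last assumption to $\delta\le c/m$ and obtained the scaling with $\eps$ and with the accuracy. There is also a packing bound of order $\frac1\eps\min\{\log n,\log(\eps/\delta)\}$ \citep{FX,BNS19}. Thus, for moderate $\delta$, the best lower bound for improper learners that we are aware of is the sum
\[\tfrac1\eps\bigl(\log^*n+\log(\eps/\delta)\bigr).\]

We improve both displayed bounds, and they meet at the product $\frac1\eps\log^*n\cdot\log(\eps/\delta)$. For \emph{proper} learners a lower bound of this form already follows from the recursion of \citet{BNSV} and group privacy, and we claim no novelty for that case. The new results are the lower bound for arbitrary learners, and a learner that attains it.

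\subsection{Littlestone dimension and the cost of privacy}

The privately learnable classes are exactly those of finite Littlestone dimension \citep{ALMM,BLM}. The dimension $d$ does not determine the sample complexity, so one may ask for its extreme values among classes of dimension $d$. Take $\delta$ to be inverse polynomial in the sample size. The largest value is now known to be $\Theta(d\log d)$: the upper bound is due to \citet{MY}, and \citet{ST} match it with classes of VC dimension two. Our results give the smallest value. It is $\Theta(\log^*d\cdot\log\log^*d)$, and thresholds attain it.

\paragraph{Organization}
Section~\ref{sec:main} states the results and Section~\ref{sec:pre} collects definitions and standard facts. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:tight} combines them.

\section{Main Results}\label{sec:main}

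Throughout, the privacy parameters satisfy $0<\eps\le1$ and $0\le\delta<1$, and the error and failure probability satisfy $0<\alpha,\beta\le\frac1{16}$. Implicit constants are absolute unless indicated. Put
\[\Delta=\eps/\delta,\qquad \kappa(N)=\max\{1,\ \log^*N-\log^*\Delta\}.\]
If $\delta=0$ then $\Delta=\infty$ and $\kappa(N)=1$. Note that $\kappa(N)\ge\frac12\log^*N$ unless $\Delta$ exceeds a tower of height $\lfloor\frac12\log^*N\rfloor$.

\begin{theorem}[The private sample complexity of thresholds]\label{thm:main}
Let $n\ge3$, let $\kappa=\kappa(n)$, and assume $\delta\le\eps/\kappa^2$. The least sample size of an $(\eps,\delta)$-private $(\alpha,\beta)$-accurate learner for thresholds over $n$ points is
\[\Theta\left(\frac1{\alpha\eps}\min\Bigl\{\log\frac n\beta,\ \kappa\log(1+\Delta)\Bigr\}+\frac1\alpha\log\frac1\beta\right),\]
whether or not the learner is required to be proper.
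\end{theorem}

The two halves of Theorem~\ref{thm:main} are special cases of the next two statements, which hold for every $\delta$.

\begin{theorem}[Lower bound for every class]\label{thm:lower}
Let $\cH$ have Littlestone dimension $d\ge2$ and let $\kappa=\kappa(d)$. Every $(\eps,\delta)$-private $(\alpha,\beta)$-accurate learner for $\cH$, possibly improper, has sample size
\[m=\Omega\left(\frac1{\alpha\eps}\min\Bigl\{d+\log\frac1\beta,\ \kappa\log\Bigl(1+\frac\Delta\kappa\Bigr)\Bigr\}+\frac1\alpha\log\frac1\beta\right).\]
When $d=\infty$ the minimum is to be read as $\Delta$.
\end{theorem}

\begin{theorem}[Upper bound for thresholds]\label{thm:upper}
Let $n\ge3$ and $\kappa=\kappa(n)$. Thresholds over $n$ points have a proper $(\eps,\delta)$-private $(\alpha,\beta)$-accurate learner with sample size
\[m=O\left(\frac1{\alpha\eps}\min\Bigl\{\log\frac n\beta,\ \kappa\log(1+\Delta),\ \Delta\Bigr\}+\frac1\alpha\log\frac1\beta\right).\]
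\end{theorem}

For a direct comparison with \citet{ALMM} we specialize to their parameters.

\begin{corollary}\label{cor:almm}
Let $\alpha=\beta=\frac1{16}$ and $\eps=0.1$, and let $d$ and $n$ be sufficiently large.
\begin{enumerate}
\item If a class of Littlestone dimension $d$ has an $(\alpha,\beta)$-accurate learner with sample size $m$ that is $(\eps,1/m^2)$-private, then $m=\Omega(\log^*d\cdot\log\log^*d)$. For thresholds over $n$ points this reads $m=\Omega(\log^*n\cdot\log\log^*n)$.
\item For every fixed $c\ge2$, thresholds over $n$ points have an $(\alpha,\beta)$-accurate learner with sample size $m=O_c(\log^*n\cdot\log\log^*n)$ that is $(\eps,1/m^c)$-private.
\end{enumerate}
\end{corollary}

\section{Preliminaries}\label{sec:pre}

\subsection{PAC learning}

Let $\cH\subseteq\{\pm1\}^X$. The loss of $h:X\to\{\pm1\}$ under a distribution $D$ on $X\times\{\pm1\}$ is $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. We call $D$ \emph{realizable} if some member of $\cH$ has loss zero. A \emph{learner} $A$ with sample size $m$ is a randomized map from $(X\times\{\pm1\})^m$ to $\{\pm1\}^X$, and it is \emph{proper} if its outputs lie in $\cH$. We write $A(D^m)$ for its output on $m$ independent examples from $D$. It is \emph{$(\alpha,\beta)$-accurate} if $\Pr[L_D(A(D^m))>\alpha]\le\beta$ for all realizable $D$.

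The \emph{thresholds over $n$ points} are the functions $c_1,\dots,c_{n+1}$ on $\{1,\dots,n\}$, where $c_a(x)=+1$ exactly when $x\ge a$.

\paragraph{Littlestone dimension}
Consider a complete binary tree of depth $d$ with a point of $X$ at each internal node. A \emph{branch} is a vector $y\in\{\pm1\}^d$. Its $j$-th example is $e_j(y)=(u_j,y_j)$, where $u_j$ is the point at the node reached from the root by the turns $y_1,\dots,y_{j-1}$. The tree is \emph{shattered} if, for each branch, some member of $\cH$ agrees with all of its examples. The \emph{Littlestone dimension} is the supremum of the depths of shattered trees. For thresholds over $n$ points it equals $\lfloor\log(n+1)\rfloor$: binary search gives a shattered tree of this depth, and distinct branches need distinct hypotheses.

\subsection{Privacy}

An algorithm $A$ on inputs of a fixed length is \emph{$(\eps,\delta)$-private} if
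\[\Pr[A(S)\in E]\le e^\eps\Pr[A(S')\in E]+\delta\]
for all events $E$ and all inputs $S,S'$ that differ in one entry. We use two standard facts, both proved in Appendix~\ref{app}. The first is group privacy averaged over a binomial group size. A calculation of the same kind appears in \citet{ST}.

\begin{lemma}\label{lem:group}
Let $A$ be $(\eps,\delta)$-private on inputs of length $m$, with $\eps\le1$. Let $D=(1-\eta)Q+\eta P$ and $D'=(1-\eta)Q+\eta P'$, where $P,P',Q$ are distributions and $0\le\eta\le1$. Put $\lambda=e^{4\eps\eta m}$. Then for every event $E$,
\[\Pr[A(D^m)\in E]\le\lambda\sqrt{\Pr[A(D'^m)\in E]}+\frac{\lambda-1}\Delta.\]
\end{lemma}

\begin{lemma}[Subsampling; \citealp{KLNRS,BBG}]\label{lem:sub}
Let $A$ be $(\eps_0,\delta_0)$-private on multisets of size $r_0$, where $\eps_0\ge0$ is arbitrary. Let $r>r_0$ and $p=r_0/r$. Running $A$ on $r_0$ entries chosen uniformly without replacement from an input of length $r$ is $(pe^{\eps_0},p\delta_0)$-private.
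\end{lemma}

\subsection{Additional notation}

We write $\log$ for the binary logarithm. We set $\log^*x=0$ for $x\le1$, and $\log^*x=1+\log^*(\log x)$ otherwise. Let $\dom N=\{0,\dots,N-1\}$. An \emph{interior point} of a tuple or multiset $U$ of integers is an integer $z$ with $\min U\le z\le\max U$ \citep{BNSV}. Two multisets are \emph{adjacent} if one is obtained from the other by adding one element.

\section{A lower bound for every class}\label{sec:lower}

\subsection{Proof overview}

\citet{ALMM} control an improper learner by applying Ramsey's theorem to $(m+1)$-tuples. This uses up a tower of height $m$, so it cannot give a bound larger than $\log^*n$. We need each level of the tower to account for about $\frac1\eps\log\Delta$ examples, and we therefore avoid Ramsey's theorem altogether.

\paragraph{From a learner to interior points}
Choose a random branch of a shattered tree and cut it into $N$ long blocks. Given $x_1,\dots,x_k\in\dom N$, train the learner on examples from the blocks with these indices. Its hypothesis must be accurate on one of these blocks. On every block deeper than all of them it can only guess. Hence the deepest block on which it is accurate is an interior point of $(x_1,\dots,x_k)$. Here $k$ is a free parameter, and each $x_i$ affects only an $O(\alpha/k)$ fraction of the sample.

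The idea of reading an interior point from the agreement of a hypothesis with a random branch is due to \citet{FHMST}, who use it together with a Ramsey theorem for trees. Spreading each input point over a whole block lets the PAC guarantee take over the role of that theorem.

\paragraph{Hardness of finding interior points}
We then run the recursion of \citet{BNSV} on the $k$ indices, rather than on the $m$ examples. This needs a tower of height only $k$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The following notion records what remains of privacy after the reduction.

\begin{definition}[Smooth map]
A randomized map $B:\dom N^k\to\dom N$ is \emph{$(\lambda,\gamma)$-smooth} if
\[\Pr[B(x)\in E]\le\lambda\sqrt{\Pr[B(x')\in E]}+\gamma\]
for all $E\subseteq\dom N$ and all $x,x'$ that differ in at most one coordinate.
\end{definition}

Since the square root is concave, a mixture of $(\lambda,\gamma)$-smooth maps is $(\lambda,\gamma)$-smooth.

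For the rest of this section fix $\cH$ and $d$ as in Theorem~\ref{thm:lower}, and an $(\eps,\delta)$-private $(\alpha,\beta)$-accurate learner $A$ with sample size $m$. We need three lemmas.

\begin{lemma}[Learners find interior points]\label{lem:reduce}
Let $k\ge1$ and $N\ge64$ be integers with $d\ge N^2+1$, and put $\lambda=e^{16\alpha\eps m/k}$. There is a $(\lambda,\frac{\lambda-1}\Delta)$-smooth map $\dom N^k\to\dom N$ that, on every input, returns an interior point with probability at least $7/8$.
\end{lemma}

\begin{lemma}[Smooth maps miss interior points]\label{lem:hard}
Let $b\ge2$ be an integer, $N_1=b$ and $N_{k+1}=b^{N_k}$. For each $k$ there is a distribution $\mu_k$ on $\dom{N_k}^k$ such that every $(\lambda,\gamma)$-smooth map returns an interior point of $x\sim\mu_k$ with probability at most $k(\lambda/\sqrt b+\gamma)$.
\end{lemma}

The third lemma handles bounded $\kappa$. It is essentially known \citep{FX,BNS19}, and we include its short proof.

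\begin{lemma}[Packing bound]\label{lem:pack}
We have $(1-4\alpha)^m\le2\beta$, and
\[m=\Omega\Bigl(\frac1{\alpha\eps}\min\Bigl\{d+\log\frac1\beta,\ \log(1+\Delta)\Bigr\}\Bigr).\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The first part of Lemma~\ref{lem:pack} gives $m=\Omega(\frac1\alpha\log\frac1\beta)$, so only the other summand needs proof. If $\delta=0$ it is given by Lemma~\ref{lem:pack}. Assume $\delta>0$.

Let $k\ge1$ and $b=\lceil64(k+\Delta)^2\rceil$, and define $N_k$ as in Lemma~\ref{lem:hard}. Suppose that $d\ge N_k^4$. Lemmas~\ref{lem:reduce} and~\ref{lem:hard} give
\[\frac78\le\frac{k\lambda}{\sqrt b}+\frac{k(\lambda-1)}\Delta,\qquad\lambda=e^{16\alpha\eps m/k}.\]
If $\lambda\le1+\frac\Delta{2k}$, the right side is at most $\frac18+\frac12$, a contradiction. So $\lambda>1+\frac\Delta{2k}\ge\sqrt{1+\Delta/k}$, which gives
\begin{equation}\label{eq:explicit}
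m\ge\frac k{32\alpha\eps}\ln\Bigl(1+\frac\Delta k\Bigr).
\end{equation}
If $d=\infty$, letting $k\to\infty$ finishes the proof.

For finite $d$ we check which $k$ are allowed. As $N_j\ge b\ge2$, we have $N_{j+1}^4=2^{4N_j\log b}\le2^{N_j^4}$. Also $\log^*(b^4)\le\log^*\max\{k,\Delta\}+C$ for an absolute constant $C\ge0$. Therefore
\[\log^*(N_k^4)\le k-1+\log^*(b^4)\le2k+\log^*\Delta+C.\]
Put $\kappa_0=4C+4$. If $\kappa\ge\kappa_0$, take $k=\lfloor\kappa/4\rfloor$. The last display is then smaller than $\kappa+\log^*\Delta=\log^*d$. Hence $d\ge N_k^4$ and \eqref{eq:explicit} holds. Since $\kappa/8\le k\le\kappa$, we get $m=\Omega(\frac\kappa{\alpha\eps}\log(1+\Delta/\kappa))$. If $\kappa<\kappa_0$, then $\kappa\log(1+\Delta/\kappa)\le\kappa_0\log(1+\Delta)$, and Lemma~\ref{lem:pack} suffices.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{claim}\label{cl:guess}
Let $y$ be a uniformly random branch of a tree. Let $h$ be a random hypothesis such that $(h,y_1,\dots,y_i)$ is independent of $(y_j)_{j>i}$. For any fixed set of $s$ indices $j>i$, the probability that $h$ errs on at most $s/4$ of the corresponding examples $e_j(y)$ is at most $e^{-s/8}$.
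\end{claim}

\begin{proof}
Let $j>i$. Given $h$ and $y_1,\dots,y_{j-1}$, the prediction $h(u_j)$ is fixed and $y_j$ is uniform. So the errors at the indices $j>i$ are independent fair coins, and Hoeffding's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Take a shattered tree of depth $N^2+1$. Let $Q$ be the point mass on the example that labels the point at its root by $+1$. Let $T$ be the subtree reached by the turn $+1$; it has depth $N^2$. For a branch $y$ of $T$ and $i\in\dom N$, let $P_i^y$ be uniform on $e_{iN+1}(y),\dots,e_{iN+N}(y)$. For $x\in\dom N^k$ the distribution
\[D_{x,y}=(1-4\alpha)Q+\frac{4\alpha}k\sum_{j=1}^kP^y_{x_j}\]
is realizable. On input $x$, the map $B$ draws $y$ uniformly and computes $h=A(D_{x,y}^m)$. It returns the largest $i$ with $L_{P_i^y}(h)\le1/4$, or $0$ if there is none.

Fix $y$. Changing one coordinate of $x$ replaces a component of $D_{x,y}$ of weight $\eta=4\alpha/k$, and the output is a fixed function of $h$. By Lemma~\ref{lem:group} the map is $(\lambda,\frac{\lambda-1}\Delta)$-smooth for each $y$, and hence so is the mixture $B$.

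With probability at least $1-\beta$ we have $L_{D_{x,y}}(h)\le\alpha$. Then $L_{P^y_{x_j}}(h)\le1/4$ for some $j$, so $B(x)\ge\min x$. On the other hand, $D_{x,y}$ depends only on the first $(\max x+1)N$ turns of $y$. By Claim~\ref{cl:guess} and a union bound over the later blocks,
\[\Pr[B(x)>\max x]\le Ne^{-N/8}\le1/16.\]
So $B(x)$ is an interior point with probability at least $1-\beta-1/16\ge7/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
We use induction on $k$. Let $\mu_1$ be uniform on $\dom b$. By smoothness and concavity,
\[\Ex_x\Pr[B(x)=x]\le\lambda\sqrt{\Ex_x\Pr[B(0)=x]}+\gamma=\lambda/\sqrt b+\gamma.\]

For the inductive step write $N=N_k$. Identify $\dom{N_{k+1}}$ with the words of length $N$ over $\dom b$, ordered lexicographically. For a word $y$, let $y|_j$ consist of the first $j$ letters of $y$ followed by zeros. Let $\mu_{k+1}$ be the law of
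\[W(x,y)=(y|_{x_1},\dots,y|_{x_k},\,y),\]
where $x\sim\mu_k$ and $y$ is an independent uniform word.

Let $B$ be $(\lambda,\gamma)$-smooth and let $z=B(W(x,y))$. Let $\ell$ be the length of the longest common prefix of $z$ and $y$. All entries of $W(x,y)$ begin with the first $\min x$ letters of $y$, and the words with a given prefix form an interval. So if $z$ is an interior point then $\ell\ge\min x$. We bound the probability of this event in two parts.

First consider the event $\min x\le\ell\le\max x$. The map $B'(x)=\min\{\ell,N-1\}$ is $(\lambda,\gamma)$-smooth for each fixed $y$, because a coordinate of $x$ affects one entry of $W(x,y)$. Hence it is $(\lambda,\gamma)$-smooth when $y$ is drawn as part of its randomness. On this event $B'(x)$ is an interior point of $x$. By induction, the event has probability at most $k(\lambda/\sqrt b+\gamma)$.

Next consider the event $\ell>\max x$. Fix $x$ and put $j=\max x+1\le N$. The event implies $z_j=y_j$. Let $z'=B(y|_{x_1},\dots,y|_{x_k},0)$. This input does not depend on the letter $y_j$, so $\Pr[z'_j=y_j]=1/b$. It differs from $W(x,y)$ in at most one entry. Applying smoothness for each $y$ and then averaging gives $\Pr[z_j=y_j]\le\lambda/\sqrt b+\gamma$.

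The two bounds add up to $(k+1)(\lambda/\sqrt b+\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pack}}

\begin{proof}
Take a shattered tree of depth $d$, or of arbitrarily large finite depth if $d=\infty$. Define $Q$ and the subtree $T$ as in the proof of Lemma~\ref{lem:reduce}. Let $u$ be the point at the root of $T$, and let $D_\pm$ put weight $1-4\alpha$ on $Q$ and weight $4\alpha$ on $(u,\pm1)$. Both are realizable. Under $D_\pm$ the learner must label $u$ by $\pm1$ with probability at least $1-\beta$. Under either distribution, the whole sample comes from $Q$ with probability $(1-4\alpha)^m$. This gives $(1-4\alpha)^m\le2\beta$.

Let $\lambda=e^{16\alpha\eps m}$. We claim that
\begin{equation}\label{eq:pack}
\frac{15}{16}\le\lambda\sqrt p+\frac{\lambda-1}\Delta
\end{equation}
holds for $p=\beta$ and for $p=e^{-(d-1)/8}$. For the first value apply Lemma~\ref{lem:group} to $D_+$, $D_-$ and the event $h(u)=+1$. For the second, let $P^y$ be uniform on the $d-1$ examples of a branch $y$ of $T$. Apply Lemma~\ref{lem:group} to $(1-4\alpha)Q+4\alpha P^y$, $Q$ and the event $L_{P^y}(h)\le1/4$. Then average over $y$, using concavity and Claim~\ref{cl:guess} with $i=0$.

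Let $p\le1/16$ be the smaller of the two values. By \eqref{eq:pack}, either $\lambda\ge\frac12p^{-1/2}\ge p^{-1/4}$, or $\lambda\ge1+\frac7{16}\Delta\ge(1+\Delta)^{7/16}$. Taking logarithms proves the lemma.
\end{proof}

\section{An optimal private learner for thresholds}\label{sec:upper}

\subsection{Proof overview}

As in \citet{BNSV}, it is enough to find an interior point privately. Our algorithm is a variant of \textsc{TreeLog}, introduced by \citet{KLMNS} and refined by \citet{CLNSS}, and the following outline comes from those papers.

\paragraph{Shrinking the domain}
View the data as leaves of a binary tree. If some node has many points under both children, it yields an interior point. The sparse vector technique \citep{DNRRV} detects this case. Otherwise the data follow a single heavy path, and each point is replaced by the depth at which it leaves the path. This takes a logarithm of the domain size. An interior point of the depths specifies a node on the path, and one of the two ends of its subtree is an interior point of the data. A slice of the data is spent on choosing the end.

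\paragraph{Paying for only one slice}
One extra input point can displace a point from the first slice, which displaces a point from the second, and so on. \citet{CLNSS} add noise to the slice sizes so that the two executions have a chance to synchronize in each affected round. This can take $\log(1/\delta)$ attempts, which is the source of their extra factor.

We keep the size of the slice \emph{fixed}, and discard a separate \emph{buffer} of random length right behind it. Whether the two slices differ is then decided before the buffer length is used. If they agree, the vote costs no privacy. If they differ, changing the buffer length by one makes the remaining data identical. So synchronization succeeds at the first attempt.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}[Interior points without error]\label{lem:ip}
Let $N\ge2$ and let $t\ge6$ be even. Put $H_1=\lceil\log N\rceil$ and $H_{j+1}=\lceil\log H_j\rceil$, and let $k$ be the first index with $H_k\le t/2$. There is an algorithm $I$, defined on multisets of at least $8tk$ points of $\dom N$, that always returns an interior point and satisfies
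\[\Pr[I(U)\in E]\le2^8\Pr[I(U')\in E]+20k\,2^{-t/2}\]
for all adjacent inputs $U,U'$ and all events $E$.
\end{lemma}

The next lemma is a one-sided form of the reduction of \citet{BNSV}.

\begin{lemma}[Interior points give learners]\label{lem:learn}
Suppose that an $(\eps,\delta)$-private algorithm returns an interior point of every multiset of $r$ points of $\{1,\dots,n+1\}$ with probability at least $1-\beta/2$. Then thresholds over $n$ points have a proper $(\eps,\delta)$-private $(\alpha,\beta)$-accurate learner with sample size $m=\lceil(2r+8\ln(2/\beta))/\alpha\rceil$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=n+1$, and identify $\{1,\dots,N\}$ with $\dom N$. By Lemma~\ref{lem:learn} it suffices to give an interior point algorithm for each of the three terms in the minimum.

For the first term use the exponential mechanism \citep{MT} with the score
\begin{equation}\label{eq:score}
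\tilde q_U(z)=\min\bigl\{\#\{x\in U:x\le z\},\ \#\{x\in U:x\ge z\}\bigr\}.
\end{equation}
It returns $z$ with probability proportional to $e^{\eps\tilde q_U(z)/2}$ and is $(\eps,0)$-private. A median has score at least $r/2$, so the mechanism fails with probability at most $Ne^{-\eps r/4}$. Thus $r=O(\frac1\eps\log\frac n\beta)$ suffices. For the other two terms assume $\delta>0$.

For the third term return a uniformly random one of $r=\lceil1/\delta\rceil=O(\Delta/\eps)$ input points. This is $(0,\delta)$-private.

For the second term we may assume $\Delta\ge\kappa$, since otherwise $\Delta\le\kappa\log(1+\Delta)$. Apply Lemma~\ref{lem:ip} with $t/2=\lceil2\log\Delta\rceil+3$, so that $t=O(\log(1+\Delta))$. We first bound $k$. If $k\ge2$ then
\[N\ge2^{H_1-1},\qquad H_j-1\ge2^{H_{j+1}-1}\quad(j<k),\qquad H_{k-1}-1\ge t/2.\]
Hence $\log^*N\ge k-1+\log^*(t/2)\ge k-2+\log^*\Delta$. Since $\log^*N\le\log^*n+1$, in all cases $k\le\kappa+3\le4\kappa\le4\Delta$.

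Let $r_0=8tk+1$. Two multisets of size $r_0$ that differ in one entry are both adjacent to a multiset of size $8tk$. Using Lemma~\ref{lem:ip} twice, $I$ is $(\eps_0,\delta_0)$-private on inputs of size $r_0$, with $e^{\eps_0}=2^{16}$ and $\delta_0=2^{13}k2^{-t/2}$. Run $I$ on a random subsample of an input of size
\[r=\lceil2^{16}r_0/\eps\rceil=O\bigl(\tfrac\kappa\eps\log(1+\Delta)\bigr).\]
An interior point of the subsample is an interior point of the input. By Lemma~\ref{lem:sub} the result is $(\eps,\delta')$-private, where
\[\delta'\le\eps k2^{-t/2}\le\eps\cdot\frac{4\Delta}{8\Delta^2}\le\delta.\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ip}}

\subsubsection{Folding and selection}

Identify $\dom{2^H}$ with the leaves of a complete binary tree of height $H$, from left to right. Let $U$ be a multiset of leaves. The \emph{weight} of a node is the number of points of $U$ in its subtree. The \emph{score} $q_U(v)$ of a leaf is its weight, and that of an internal node is the smaller of the weights of its children. Put $\Gamma(U)=\max_vq_U(v)$.

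Let $\mathrm{mid}(v)$ be $v$ itself if $v$ is a leaf, and the rightmost leaf under the left child of $v$ otherwise. If $q_U(v)>0$ then $\mathrm{mid}(v)$ is an interior point of $U$.

Adding a point $x$ to $U$ changes every score, and hence $\Gamma$, by at most one. It turns at most two scores from zero to positive: that of the leaf $x$, and that of the lowest ancestor of $x$ that had positive weight.

Now suppose that $|U|\ge6t$ and $\Gamma(U)<3t$. Call a node \emph{heavy} if its weight is at least $3t$. The root is heavy, no leaf is heavy, and no node has two heavy children. So the heavy nodes form a path $v_0,\dots,v_p$ from the root, with $p<H$, and $v_p$ has weight less than $6t$.

Each point $x\in U$ outside the subtree of $v_p$ has an \emph{exit} $(\ell,\sigma)$. Here $\ell\in\{1,\dots,p\}$ is the first index for which $x$ is outside the subtree of $v_\ell$, and $\sigma\in\{\mathrm{left},\mathrm{right}\}$ is the side of that subtree on which $x$ lies. Sort the exits by $\ell$, breaking ties with left before right. The \emph{fold} $F(U)$ is the list of the first $|U|-6t$ exits, counted with multiplicity.

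\begin{claim}\label{cl:fold}
Let $U^+$ be obtained by adding a point $x$ to $U$, where $|U|\ge6t$ and $\Gamma(U),\Gamma(U^+)<3t$. Then the heavy path of $U$ is a prefix of that of $U^+$, and $F(U^+)$ is obtained by inserting one entry into $F(U)$.
\end{claim}

\begin{proof}
A node that is heavy for $U$ is heavy for $U^+$, which gives the first assertion. Let $v_p$ be the last heavy node of $U$, let $\Lambda$ be the sorted list of all exits of $U$, and let $s=|U|-6t$. Then $\Lambda$ has at least $s+1$ entries.

The points of $U$ outside the subtree of $v_p$ keep their exits in $U^+$. In $U^+$, a point inside that subtree has either no exit or an exit with $\ell>p$. Hence the sorted list of exits of $U^+$ begins with $\Lambda$, into which the exit of $x$ is inserted if $x$ is outside the subtree. In both cases its first $s+1$ entries are the first $s$ entries of $\Lambda$ together with one more.
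\end{proof}

The last step of the recursion uses a form of the choosing mechanism of \citet{BNS16}. For a function $q$ from a finite set of candidates to the nonnegative integers, let $\pi_q$ be the distribution on $\{c:q(c)>0\}$ with probabilities proportional to $2^{q(c)}$.

\begin{claim}\label{cl:select}
Suppose that $|q-q'|\le1$ pointwise, that $\max q\ge t$ and $\max q'\ge t$, and that there are at most $2^{t/2}$ candidates at which exactly one of $q,q'$ vanishes. Then $\pi_q(\{c:q'(c)=0\})\le2\cdot2^{-t/2}$, and $\pi_q(c)\le8\pi_{q'}(c)$ whenever $q'(c)>0$.
\end{claim}

\begin{proof}
Let $Z,Z'\ge2^t$ be the two normalizing sums. At a candidate where exactly one of $q,q'$ vanishes, the other equals $1$. This gives the first bound. It also gives $Z'\le2Z+2\cdot2^{t/2}\le4Z$. So if $q'(c)>0$, then $\pi_q(c)\le2\cdot2^{q'(c)}/Z\le8\pi_{q'}(c)$.
\end{proof}

\subsubsection{The algorithm}

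Let $\nu$ be the distribution on $\{1,\dots,t\}$ with $\nu(i)$ proportional to $2^{\min\{i,\,t+1-i\}}$. The probabilities of consecutive values differ by a factor of at most $2$. The normalizing sum is $4(2^{t/2}-1)\ge2\cdot2^{t/2}$, so
\begin{equation}\label{eq:tail}
\nu(\{1,2,t-1,t\})\le6\cdot2^{-t/2}.
\end{equation}
The algorithm first draws a \emph{noise vector} $\omega=(\rho,(\tau_j,\theta_j,\zeta_j)_{j<k})$, whose coordinates are independent with law $\nu$. It sets $U_1=U$. In round $j=1,2,\dots$ it views $U_j$ as a multiset in $\dom{2^{H_j}}$ and does the following.
\begin{enumerate}
\item \textbf{Test.} If $j=k$, or if $\Gamma(U_j)+\tau_j\ge\rho+2t$, set $J=j$ and go to step 4.
\item \textbf{Vote.} Let the \emph{slice} $V_j$ consist of the first $t$ entries of $F(U_j)$. Set $\sigma_j=\mathrm{left}$ if at least $\theta_j$ of them have side left, and $\sigma_j=\mathrm{right}$ otherwise.
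\item \textbf{Discard.} Delete from $F(U_j)$ the slice and the next $\zeta_j$ entries (the \emph{buffer}). Let $U_{j+1}$ be the multiset of first coordinates of the remaining entries. Begin round $j+1$.
\item \textbf{Select.} If $J<k$, draw a node $v\sim\pi_q$ with $q=q_{U_J}$, and set $z_J=\mathrm{mid}(v)$. If $J=k$, draw $z_J\sim\pi_q$, where $q$ is the score $\tilde q_{U_k}$ of \eqref{eq:score} on $\dom{2^{H_k}}$.
\item \textbf{Lift.} For $j=J-1,\dots,1$, take the node at depth $z_{j+1}$ on the heavy path of $U_j$. Let $z_j$ be its leftmost leaf if $\sigma_j=\mathrm{left}$, and its rightmost leaf otherwise. Return $z_1$.
\end{enumerate}

\subsubsection{Correctness}

A round loses $6t+t+\zeta_j\le8t$ points, so $|U_j|\ge8t(k-j+1)\ge8t$. If the test does not stop in round $j$, then $\Gamma(U_j)<3t$ and the fold is defined. The first coordinates of its entries are less than $H_j\le2^{H_{j+1}}$. If the test stops with $J<k$, then $\Gamma(U_J)>t$. If $J=k$, a median of $U_k$ has score at least $4t$. So in step 4 we always have $\max q\ge t$, and $z_J$ is an interior point of $U_J$.

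Suppose that $z_{j+1}$ is an interior point of $U_{j+1}$. Since $z_{j+1}\le\max U_{j+1}$, the heavy path of $U_j$ has a node $v$ at this depth, and there are points of $U_j$ under $v$. Since $1\le\theta_j\le t$, the slice contains an exit $(\ell,\sigma_j)$. The slice precedes the entries that form $U_{j+1}$, so $\ell\le\min U_{j+1}\le z_{j+1}$. The point with this exit therefore lies on side $\sigma_j$ of the subtree of $v$. The leaf $z_j$ lies between this point and the points under $v$, so it is an interior point of $U_j$. By induction $z_1$ is an interior point of $U$.

\subsubsection{Privacy}

Fix adjacent inputs $U,U'$ and put $\xi=|U'|-|U|\in\{\pm1\}$. Steps 1--3 are determined by the input and the noise vector. Call $\omega$ \emph{inner} if all of its coordinates lie in $\{3,\dots,t-2\}$. By \eqref{eq:tail}, $\omega$ fails to be inner with probability at most $18k2^{-t/2}$. Primes will refer to the run on $U'$.

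\begin{claim}[Synchronization]\label{cl:sync}
There is an injective map $\omega\mapsto\omega'$ from inner noise vectors to noise vectors such that $\Pr[\omega]\le2^5\Pr[\omega']$ and the following holds. The runs on $(U,\omega)$ and $(U',\omega')$ have the same $J$ and the same $\sigma_1,\dots,\sigma_{J-1}$, and for each $j\le J$ the multisets $U_j,U_j'$ are equal or adjacent.
\end{claim}

\begin{proof}
Let $J$ be the last round of the run on $(U,\omega)$. Set $\rho'=\rho+1$, and if $J<k$ set $\tau'_J=\tau_J+2$. All other coordinates are copied from $\omega$, except in at most one \emph{special} round defined below. We maintain the following invariant. Until a special round has been completed, $U_j$ and $U_j'$ are adjacent with $|U'_j|-|U_j|=\xi$. Afterwards they are equal.

Consider a round $j<J$. The second run does not stop, because
\[\Gamma(U'_j)+\tau_j\le\Gamma(U_j)+1+\tau_j<\rho'+2t.\]
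If $U_j=U_j'$, steps 2 and 3 are identical in the two runs. Otherwise Claim~\ref{cl:fold} applies, since neither run stopped. So the longer of $F(U_j),F(U'_j)$ is obtained by inserting one entry into the shorter. There are two cases.

\emph{The slices are equal.} Then $\sigma_j'=\sigma_j$. Both runs delete the first $t+\zeta_j$ entries. After this deletion the longer list is still the shorter one with one entry inserted, though possibly a different entry. The invariant is preserved.

\emph{The slices differ.} We declare the round special. The inserted entry is among the first $t$ entries of the longer list, so the slices differ by the replacement of one entry. Let $a$ and $a'$ be the numbers of entries with side left in $V_j$ and $V_j'$, so that $|a'-a|\le1$. Set
\[\theta_j'=\theta_j+a'-a,\qquad\zeta_j'=\zeta_j+\xi.\]
The first choice gives $\sigma'_j=\sigma_j$. By the second, one more entry is deleted from the longer list than from the shorter, and the inserted entry is among those deleted. Hence $U'_{j+1}=U_{j+1}$.

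The second run stops in round $J$, because either $J=k$ or
\[\Gamma(U_J')+\tau_J'\ge\Gamma(U_J)+\tau_J+1\ge\rho'+2t.\]
No coordinate moves by more than $2$, so all coordinates of $\omega'$ lie in $\{1,\dots,t\}$. The total movement is at most $1+2+1+1=5$, so $\Pr[\omega]\le2^5\Pr[\omega']$.

To prove injectivity we recover $\omega$ from $\omega'$, $U$ and $U'$. The run on $(U',\omega')$ gives $J$, and hence $\rho$ and all the $\tau_j$. The slices $V_j,V'_j$ depend only on the inputs and on the buffer lengths of the rounds \emph{before} $j$. If no earlier round was special, these lengths are the same in $\omega$ and $\omega'$. So we can compute $V_j$ and $V_j'$ from $\omega'$ for $j=1,2,\dots$, until they differ or round $J$ is reached. This identifies the special round, if there is one, together with $a'-a$. Undoing the two shifts in that round gives $\omega$.
\end{proof}

Fix an inner $\omega$, and let $q,q'$ be the scores used in step 4 of the runs on $(U,\omega)$ and $(U',\omega')$. Since $U_J,U'_J$ are equal or adjacent, these scores satisfy the assumptions of Claim~\ref{cl:select}. Indeed, the number of candidates at which exactly one score vanishes is at most $2$ if $J<k$, and at most $2^{H_k}\le2^{t/2}$ if $J=k$.

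A candidate that has positive score in both runs leads to the same output in both. To see this, suppose that $z_{j+1}=z'_{j+1}$. By correctness, the heavy paths of $U_j$ and $U_j'$ both reach this depth. By Claim~\ref{cl:fold} they have the same node there. As $\sigma_j=\sigma_j'$, we get $z_j=z'_j$. Claim~\ref{cl:select} now yields
\[\Pr[I(U)\in E\mid\omega]\le8\Pr[I(U')\in E\mid\omega']+2\cdot2^{-t/2}.\]
Summing over $\omega$ and using Claim~\ref{cl:sync},
\begin{align*}
\Pr[I(U)\in E]&\le(18k+2)2^{-t/2}+2^8\sum_{\omega\text{ inner}}\Pr[\omega']\Pr[I(U')\in E\mid\omega']\\
&\le20k\,2^{-t/2}+2^8\Pr[I(U')\in E],
\end{align*}
where the last step uses injectivity. This proves Lemma~\ref{lem:ip}.\qed

\subsection{Proof of Lemma~\ref{lem:learn}}

\begin{proof}
Replace each positive example $(x,+1)$ by $x$, and each negative example by $n+1$. Run the given algorithm on the $r$ smallest of these $m$ numbers, and return $c_z$, where $z$ is its output. Changing one example changes the multiset of the $r$ smallest numbers in at most one entry, so the learner is $(\eps,\delta)$-private.

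Let $c_a$ be the target, and suppose that $z$ is an interior point. Then $z\ge a$, and the loss of $c_z$ is the probability mass of $[a,z)$. If $[a,n]$ has mass at most $\alpha$, so does $[a,z)$. Otherwise let $b$ be the least point for which $[a,b]$ has mass greater than $\alpha$. Since $r\le\alpha m/2$, the Chernoff bound shows that at least $r$ examples fall in $[a,b]$, except with probability $e^{-\alpha m/8}\le\beta/2$. When they do, $z\le b$ and the loss is at most $\alpha$. The total failure probability is at most $\beta$.
\end{proof}

\section{The bounds match}\label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is contained in Theorem~\ref{thm:upper}. For the lower bound apply Theorem~\ref{thm:lower} with $d=\lfloor\log(n+1)\rfloor\ge2$. Then $d+\log\frac1\beta=\Omega(\log\frac n\beta)$. Since $d\le n\le2^{2^d}$, we have $\kappa/3\le\kappa(d)\le\kappa$. The assumption $\Delta\ge\kappa^2$ gives
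\[\kappa(d)\log\Bigl(1+\frac\Delta{\kappa(d)}\Bigr)\ge\frac\kappa3\log\bigl(1+\sqrt\Delta\bigr)\ge\frac\kappa6\log(1+\Delta).\qedhere\]
\end{proof}

The same proof works when $\Delta\ge\kappa^{1+c}$ for any fixed $c>0$, with a constant that depends on $c$.

\begin{proof}[Proof of Corollary~\ref{cor:almm}]
For the first item put $s=\log^*d$. We may assume $m\le s^2$. The inequality $(1-4\alpha)^m\le2\beta$ of Lemma~\ref{lem:pack}, whose proof does not use privacy, gives $m\ge8$. Here $\Delta=m^2/10\le s^4$, so $\kappa(d)\ge s/2\ge\kappa_0$ for large $d$. Thus \eqref{eq:explicit} holds with $k=\lfloor\kappa(d)/4\rfloor=\Omega(s)$, and it reads
\[m\ge5k\ln\Bigl(1+\frac{m^2}{10k}\Bigr).\]
If $m^2\le10k$, the right side is at least $m^2/4$, which contradicts $m\ge8$. So $m^2>10k$, and the display gives $m\ge5k\ln2>3k$. Substituting this back gives $m\ge5k\ln(1+0.9k)=\Omega(s\log s)$.

For the second item put $s=\log^*n$, and apply Theorem~\ref{thm:upper} with $\delta=s^{-2c}$. It gives $m=O_c(s\log s)$. For large $n$ we have $m\le s^2$, and so $\delta\le m^{-c}$.
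\end{proof}

\section{Conclusion}

We have determined the private sample complexity of thresholds up to a constant factor for all $\delta\le\eps/\kappa^2$. In this range improper learners save at most a constant factor, and no class of the same Littlestone dimension is easier than thresholds by more than a constant factor.

Theorems~\ref{thm:lower} and~\ref{thm:upper} also match when $\delta\ge\eps/\kappa$, because then $\kappa\log(1+\Delta/\kappa)\ge\Delta$. They do not match when $\Delta/\kappa$ is unbounded but $\Delta=\kappa^{1+o(1)}$. There they differ by a factor of at most $O(\log\log^*n)$, and we do not know which of them is tight.

\appendix

\section{Proofs of Lemmas~\ref{lem:group} and~\ref{lem:sub}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Couple $S\sim D^m$ and $S'\sim D'^m$ so that they agree outside a set of $K\sim\mathrm{Bin}(m,\eta)$ positions. Write $f(S)=\Pr[A(S)\in E]$. Applying privacy $K$ times and using $e^\eps-1\ge\eps$,
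\[f(S)\le e^{\eps K}f(S')+\delta\,\frac{e^{\eps K}-1}{e^\eps-1}\le e^{\eps K}f(S')+\frac{e^{\eps K}-1}\Delta.\]
For $\eps\le1$ we have $e^{2\eps}-1\le8\eps$, so $\Ex e^{2\eps K}\le\exp(\eta m(e^{2\eps}-1))\le\lambda^2$. By the Cauchy--Schwarz inequality and $f^2\le f$, we get $\Ex e^{\eps K}\le\lambda$ and $\Ex[e^{\eps K}f(S')]\le\lambda\sqrt{\Ex f(S')}$. Taking expectations in the display proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Fix an event and two inputs that differ at position $i$. Let $a$ and $a'$ be the probabilities of the event on the two inputs, given that $i$ is chosen. Let $b$ be their common value given that $i$ is not chosen. Privacy gives $a\le e^{\eps_0}a'+\delta_0$. Exchanging $i$ for a uniformly random unchosen position gives $a\le e^{\eps_0}b+\delta_0$. Put $w=(1-p)b+pa'$, so that $\min\{a',b\}\le w$. Then
\[(1-p)b+pa\le w+pe^{\eps_0}\min\{a',b\}+p\delta_0\le(1+pe^{\eps_0})w+p\delta_0.\]
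Finally, $1+pe^{\eps_0}\le\exp(pe^{\eps_0})$.
\end{proof}

\end{document}
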